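# Simulating Open Quantum Systems with a Dominant Dissipator

Claude

*Autonomous unpublished manuscript*

## Abstract

The interaction picture simulates a Lindbladian $\mathcal L_1+\mathcal L_2(t)$ at a cost almost independent of $\|\mathcal L_1\|$, provided that $\mathcal L_1$ is a fast-forwardable Hamiltonian term. We ask what happens when $\mathcal L_1$ is fast-forwardable but dissipative. Normalize $\mathcal L_2$ to unit strength, and suppose that $e^{t\mathcal L_1}$ is available as a black-box unitary dilation, with inverses and with $t$ in superposition. We show that simulating time $T$ to error $\epsilon$ takes $\Theta(T^2/\epsilon)$ calls in the worst case over $\mathcal L_1$ and its dilation. Even estimating one observable to small constant error takes $\Omega(T^2/\log T)$ calls.

We then show that one further primitive restores the efficiency of the interaction picture. It is a unitary on the environment alone that splits the dilation for time $2t$ into two dilations for time $t$. With it, any block-encoded Lipschitz $\mathcal L_2(t)$ can be added to $\mathcal L_1$ at a cost nearly linear in $T$ and polylogarithmic in both $\|\mathcal L_1\|$ and $1/\epsilon$. We construct this primitive efficiently for every sum of commuting Lindbladians that each act on a bounded number of qubits. These include arbitrary single-site decay, pumping and dephasing.

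## 1 Introduction

In many controlled open systems the fastest process is dissipative. Optical pumping, qubit reset and the decay of an excited level can all be much faster than the applied fields. Such a system obeys a master equation

$$
\frac{d\rho}{dt}=\mathcal L_1(\rho)+\mathcal L_2(t)(\rho),\qquad
\mathcal L_2(t)(\rho)=-i[H_2(t),\rho]+\sum_{j=1}^m\Big(L_j(t)\rho L_j(t)^\dagger-\tfrac12\{L_j(t)^\dagger L_j(t),\rho\}\Big).
\tag{1}
$$

Here $\mathcal L_1$ is a time-independent Lindbladian of large norm, and $\mathcal L_2(t)$ contains the control fields and the remaining weak terms. General-purpose simulation costs at least linearly in $\|\mathcal L_1\|T$. An optimal control algorithm pays this price whenever it evaluates its objective $\mathrm{tr}(\mathscr O\rho(T))$.

In their work on optimal control, He et al. [1] avoided this cost when $\mathcal L_1=-i[H_1,\cdot]$ and $H_1$ can be fast-forwarded. They extended the interaction picture of Low and Wiebe [2] to Lindbladians. That construction conjugates $\mathcal L_2$ by $e^{t\mathcal L_1}$, whose inverse is not a channel if $\mathcal L_1$ is dissipative. Yet many dissipators are easy to fast-forward. This raises our question: *does fast-forwarding a dominant dissipator help as much as fast-forwarding a dominant Hamiltonian?*

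We make two assumptions throughout.

- The operators $H_2(t)$ and $L_j(t)$ have block-encodings with $a$ ancillas, accessible coherently in $t$ and $j$. Their normalizing factors satisfy $\alpha_0+\frac12\sum_j\alpha_j^2\le1$, which fixes the unit of time.
- A known $\Lambda\ge2$ bounds both $\|\mathcal L_1\|_\diamond$ and the Lipschitz constant of $t\mapsto\mathcal L_2(t)$ in diamond norm.

A *fast-forwarder* is a family of unitaries $W_t$, $t\ge0$, on the system and a $q$-qubit environment $E$, such that

$$
V_t:=W_t(I\otimes|0\rangle_E)\quad\text{satisfies}\quad \mathrm{tr}_E(V_t\rho V_t^\dagger)=e^{t\mathcal L_1}(\rho).
$$

One *call* applies $\sum_t|t\rangle\langle t|\otimes W_t$ or its inverse, possibly controlled, for any finite set of times.

If $\mathcal L_1$ is Hamiltonian, then $V_t=e^{-iH_1t}\otimes|\phi_t\rangle$ for some state $\phi_t$, and conjugating by $W_t$ cancels $\phi_t$. So in that case every fast-forwarder supports the interaction picture.

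Write $V_t\star V_t$ for two successive applications of $V_t$, with fresh environments $E$ and $E'$. A *splitter* is a unitary $S_t$ on $E\otimes E'$ such that

$$
S_t\,(V_{2t}\otimes|0\rangle_{E'})=V_t\star V_t .
\tag{2}
$$

A splitter always exists, because both sides dilate $e^{2t\mathcal L_1}$. It need not be easy to implement. Calls to $S$ are counted in the same way as calls to $W$.

**Main contributions.** We consider two tasks.

- *Simulation* is to implement the evolution (1) on $[0,T]$ to diamond-norm error $\epsilon$.
- *Estimation* is to output $\mathrm{tr}(\mathscr O\rho(T))$ within $\epsilon$ with probability at least $2/3$. The input includes a circuit preparing a purification of $\rho(0)$ and a block-encoding of $\mathscr O$ with normalizing factor 1.

The notation $\widetilde O$ hides factors polylogarithmic in $\Lambda T/\epsilon$.

**Theorem 1.1 (main theorem).** *There are absolute constants $c,C>0$ such that the following holds for $T\ge1$ and $0<\epsilon\le c$.*

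1. *Given a fast-forwarder and its splitters, simulation can be done with $O(T\log(T/\epsilon)\log(\Lambda T/\epsilon))$ calls, $O(T\log(T/\epsilon))$ queries to $\mathcal L_2$, and $\widetilde O((1+q+a+m)T)$ additional one- and two-qubit gates. Estimation can be done with $\widetilde O(T/\epsilon)$ calls.*
2. *Given only a fast-forwarder, the worst-case number of calls for simulation is $\Theta(T^2/\epsilon)$.*
3. *Given only a fast-forwarder, estimation can be done with $\widetilde O(T^2/\epsilon)$ calls. If $T\ge C\log(1/\epsilon)$, it requires $\Omega\big(T^2/(\epsilon\log(T/\epsilon))\big)$ calls in the worst case.*

*The worst case is over $\mathcal L_1$ and its fast-forwarder. The lower bounds hold on $O(\log^2(T/\epsilon))$ qubits with $\Lambda=\mathrm{poly}(T/\epsilon)$, the known perturbation $\mathcal L_2=-i[X,\cdot]$ on one qubit, the initial state $|0\cdots0\rangle$, and a known one-qubit observable.*

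For a broad class of dissipators, part 1 gives an explicit algorithm.

**Corollary 1.2.** *Let $\mathcal L_1=\sum_{i=1}^N\mathcal D_i$, where the $\mathcal D_i$ are explicitly given Lindbladians on $O(1)$ qubits each that commute as superoperators. Suppose $\sum_i\|\mathcal D_i\|_\diamond\le\Lambda$. Then simulation can be done with $O(T\log(T/\epsilon))$ queries to $\mathcal L_2$ and $\widetilde O((N^2+a+m)T)$ one- and two-qubit gates. If each term overlaps $O(1)$ others, $N^2$ can be replaced by $N$.*

The perturbation $\mathcal L_2$ need not be local or commute with anything. The corollary covers any combination of single-site Hamiltonians and single-site noise on sites of bounded dimension. It also covers local Pauli noise with overlapping supports. The rates may be exponentially large.

**Techniques.**

- In Section 3 we use a very fine time grid, with one environment register for each cell. A binary tree of inverse splitters acts on these registers like a Haar wavelet transform. A term of the Dyson series with $k$ insertions of $\mathcal L_2$ leaves only $O(k\log(\Lambda T/\epsilon))$ transformed registers nonzero. The transform does not depend on the insertion times, so the terms can be added coherently.
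- In Section 4 we obtain the upper bounds without splitters by applying $\mathcal L_2$ in short kicks at random times.
- In Section 5 we construct a dissipator that repeatedly moves the driven qubit into a coherent record protected by unclonable states. Each call to its fast-forwarder leaves a receipt for the interval that was skipped. An algorithm with few calls can only superpose records supported on the few times at which it stopped. The true evolution superposes records supported on all times.

**Related work.** Near-linear-time Lindblad simulation was developed in [3, 4, 1]. The optimal query complexity in the block-encoding model was recently determined in [5, 6, 7]. It is linear in the total normalized time, which includes the contribution of $\mathcal L_1$. Shang, An and Shao [8] and Gao, Ji and Liu [9] identified special Lindbladians that can be fast-forwarded. Our question concerns adding an arbitrary perturbation to such a generator. An, Liu and Lin [10] treat a dominant absorbing potential in an interaction picture, for non-unitary Schrödinger evolution without jumps. We know of no earlier algorithm for the class in Corollary 1.2 whose gate count is polylogarithmic in both the dissipation rates and $1/\epsilon$.

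Several ingredients come from earlier work.

- The expansion and amplification in Section 3 follow Cleve and Wang [3].
- Maps of the form (2) occur in the theory of subproduct systems [11]. Trees of them occur in the renormalization [12] and preparation [13] of matrix product states. We use them to give all Dyson terms a common compressed environment.
- Section 4 adapts qDRIFT [14], its interaction-picture version [15], and its extrapolated version [16].
- The hard instance borrows from Zhandry [17] a chain of unclonable states with unwanted by-products. He used it to show that removing measurements costs space, whereas space is unlimited here.
- We analyze that instance in the Fourier basis of its random phases, as in the compressed-oracle method [18, 19], and then apply the polynomial method [20].

**Open questions.**

- Which noncommuting fast-forwardable dissipators have efficient splitters?
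- Our lower bounds use an adversarial black-box dilation. Is there an analogue for explicit circuits under a cryptographic assumption?
- Can the dependence on $T$ and $\log(1/\epsilon)$ in part 1 be made additive, as in [5, 6, 7]?

## 2 Preliminaries

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$ denote the operator, trace and diamond norms, and $\mathcal I$ is the identity superoperator. Define

$$
B(t)=\sum_{j=1}^m|j\rangle\otimes L_j(t),\qquad J(t)=-iH_2(t)-\tfrac12B(t)^\dagger B(t).
$$

Our normalization gives $\|\mathcal L_2(t)\|_\diamond\le4$. It also gives block-encodings of $J(t)$ and $B(t)/\sqrt2$ with normalizing factor 1. Each uses $O(1)$ queries and $O(1+a+m)$ gates, by the standard linear combination of block-encodings (see [1, Appendix D] and [5, Remark 1.3]).

### 2.2 Algorithmic tools

**Lemma 2.1 (uniqueness of dilations [21]).** *If two isometries into $\mathcal H\otimes E$ give the same channel after $E$ is traced out, they differ by a unitary on $E$.*

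**Lemma 2.2 (oblivious amplitude amplification, cf. [3]).** *Let $U$ be a unitary and let $P_0,P_1$ be projectors. Suppose that on the range of $P_0$, the operator $2P_1U$ is within $\xi\le1$ of an isometry $A$. Then on that range, $U'=-U(2P_0-I)U^\dagger(2P_1-I)U$ is within $O(\sqrt\xi)$ of $A$.*

*Proof.* With $G=P_1UP_0$ we have $P_1U'P_0=3G-4GG^\dagger G=A+O(\xi)$. Unitarity bounds the remaining part by $O(\sqrt\xi)$. ∎

**Lemma 2.3 (sparse arrays).** *An array of $2^h$ registers of $q$ qubits, supported on basis states with at most $k$ nonzero registers, can be stored in $O(k(h+q))$ qubits. A work register can be swapped with the array register at a quantum address using $O(k(h+q))$ gates, without garbage.*

*Proof.* Store the nonzero (address, value) pairs in a sorted list padded with blanks. Define the swap to do nothing on a malformed list or on overflow. It is then an involution computable by scanning the list, so it has an in-place reversible circuit of the stated size. ∎

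We also use amplitude estimation [22]. It estimates the expectation of a block-encoded observable within $\epsilon$ from $O(1/\epsilon)$ uses of the block-encoding, a circuit preparing a purification, and their inverses.

## 3 Simulating open quantum systems with splitters

Call $W$ and $S$ *$\eta$-accurate* if each $V_t$ is within $\eta$ of a dilation of $e^{t\mathcal L_1}$ and (2) holds within $\eta$, both in operator norm.

**Theorem 3.1.** *Let $T\ge1$ and $\epsilon\le1/2$. There is $\eta=(\epsilon/\Lambda T)^{O(1)}$ such that $\eta$-accurate $W$ and $S$ suffice for simulation with the costs in Theorem 1.1(1). The simulation circuit is unitary.*

### 3.1 High-level overview of the simulation algorithm

A Dyson term with one insertion at time $t$ can be produced by calling $W_t$, applying the insertion, and calling $W$ for the remaining time. For different $t$, however, these calls describe the environment in unrelated bases. Adding the results gives the wrong interference.

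Using the same fine grid for every $t$ fixes the basis but takes too many calls. We therefore define the terms on the fine grid and then apply one fixed unitary to the environment. Each transformed term turns out to have a short circuit.

### 3.2 Detailed constructions

**Discretization.** Divide $[0,T]$ into $\lceil4T\rceil$ segments of equal length $\tau\le1/4$, and consider one segment. Divide it into $M=2^h$ cells of length $\delta=\tau/M\le1/\Lambda$. For $0\le j<M$, let $J_j$ and $B_j$ be the values at the $j$th grid point, and put

$$
G_j=\big(|0\rangle\otimes I+\sqrt\delta\,B_j\big)(I+\delta J_j).
$$

The label $|0\rangle$ means that no jump occurred.

Since $J+J^\dagger+B^\dagger B=0$, we have $G_j^\dagger G_j=I+O(\delta^2)$. Tracing out the label gives the map $\mathcal I+\delta\mathcal L_2+O(\delta^2)$. Now let

$$
\mathbf G=V_\delta G_{M-1}\cdots V_\delta G_1V_\delta G_0,
$$

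with fresh label registers and fresh environments $E_1,\dots,E_M$.

The operator $\mathbf G$ is within $O(\delta)$ of an isometry. On one cell, its reduced map and the true evolution both equal $\mathcal I+\delta(\mathcal L_1+\mathcal L_2)+O(\Lambda^2\delta^2+\eta)$. So $\mathbf G$ simulates the segment with diamond-norm error $O(\Lambda^2\delta+M\eta)$.

Record the labels as a set $\mathsf J$ of jump times together with the list of nonzero labels. Expanding the product gives

$$
\mathbf G=\sum_{\mathsf D,\mathsf J\subseteq\{0,\dots,M-1\}}\delta^{|\mathsf D|}(2\delta)^{|\mathsf J|/2}\,|\mathsf J\rangle\otimes\mathbf G_{\mathsf D,\mathsf J}.
\tag{3}
$$

The contraction $\mathbf G_{\mathsf D,\mathsf J}$ consists of the $M$ copies of $V_\delta$, with $J_j$ inserted for $j\in\mathsf D$ and $B_j/\sqrt2$ inserted for $j\in\mathsf J$.

Let $\mathbf G^{(K)}$ be the part of (3) with $|\mathsf D|,|\mathsf J|\le K$. Terms with different $\mathsf J$ have orthogonal ranges, so

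$$
\|\mathbf G-\mathbf G^{(K)}\|\le e^\tau\sum_{k>K}\frac{\tau^k}{k!}+e^\tau\Big(\sum_{k>K}\frac{(2\tau)^k}{k!}\Big)^{1/2}=O\big((K!)^{-1/2}\big).
\tag{4}
$$

**Compressing the environment.** A dyadic interval is a set of cells $(u,u+2^\ell]\subseteq[M]$, where $2^\ell$ divides $u$. For $\ell\ge1$, its *merge gate* is $S_{2^{\ell-1}\delta}^\dagger$ acting on $E_{u+1}$ and $E_{u+2^{\ell-1}+1}$. These are the first registers of its two halves.

Let $\mathbf U$ be the product of all merge gates, with each interval taken after its subintervals. Gates of disjoint intervals commute, so $\mathbf U$ is well defined. It acts only on the environment, so $\mathbf U\mathbf G$ and $\mathbf G$ have the same reduced map.

**Lemma 3.2.** *Let $|\mathsf D|,|\mathsf J|\le K$. Up to error $M\eta$, the operator $\mathbf U\mathbf G_{\mathsf D,\mathsf J}$ is produced from an all-zero environment by the insertions, at most $2h(2K+1)$ calls to $W$, and at most $2Kh$ calls to $S$. Each call touches at most two environment registers.*

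*Proof.* Say that a dyadic interval $(u,v]$ is *cut* if $u<j<v$ for some $j\in\mathsf D\cup\mathsf J$. Each insertion cuts at most $h$ intervals, so at most $2Kh$ are cut. Every dyadic interval containing a cut one is also cut.

The maximal uncut intervals partition $[M]$. The insertions divide the segment into at most $2K+1$ gaps. Each gap contains at most two maximal uncut intervals of any given length, and at most $2h$ in all.

Consider an uncut interval $(u,u+2^\ell]$. Its $2^\ell$ copies of $V_\delta$ are consecutive in $\mathbf G_{\mathsf D,\mathsf J}$. The merge gates inside it commute with all later factors of $\mathbf G_{\mathsf D,\mathsf J}$, which do not touch its registers.

By (2) and induction on $\ell$, these gates turn the $2^\ell$ copies into a single $V_{2^\ell\delta}$ with environment $E_{u+1}$. The other registers of the interval are left in $|0\rangle$. The error is at most $(2^\ell-1)\eta$.

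It therefore suffices to call $W$ once for each maximal uncut interval, in time order and interleaved with the insertions. We then apply the merge gates of the cut intervals in order of increasing length. The errors sum to at most $M\eta$. ∎

We store $E_1,\dots,E_M$ as a sparse array of capacity $O(Kh)$. Neither $\mathbf U$ nor this encoding depends on $\mathsf D$ or $\mathsf J$.

**LCU construction.** Encode sets as sorted lists, and define

$$
|\chi_x\rangle=Z_x^{-1/2}\sum_{|\mathsf D|\le K}x^{|\mathsf D|/2}|\mathsf D\rangle,\qquad Z_x=\sum_{k\le K}\binom Mkx^k\le e^{Mx}.
$$

The probability of any prefix of the encoding is an explicit sum of binomial terms. Conditional rotations therefore prepare this state to error $1/M$ with $\mathrm{poly}(K,h)$ gates [23]. The circuit for a segment has three steps.

1. Prepare $|\chi_\delta\rangle$ in a register for $\mathsf D$ and $|\chi_{2\delta}\rangle$ in a register for $\mathsf J$.
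2. Controlled on both lists, run the sequence of Lemma 3.2, padded with identities to a fixed schedule. Compute each time and address from the lists and uncompute it after use. Give each insertion fresh block-encoding ancillas.
3. Undo the preparation of $|\chi_\delta\rangle$.

Project the $\mathsf D$ register and the block-encoding ancillas onto zero. By (3), the result is $\mathbf U\mathbf G^{(K)}/(Z_\delta\sqrt{Z_{2\delta}})$, up to error $O(M\eta+1/M)$. The denominator is at most $e^{2\tau}<2$. One more rotated ancilla makes it exactly 2, and we apply Lemma 2.2.

**Complexity analysis.** By the discretization bounds and (4), a segment is simulated with error $O(\sqrt\xi)$, where

$$
\xi=\Lambda^2/M+M\eta+(K!)^{-1/2}.
$$

We need $\xi$ to be a small multiple of $(\epsilon/T)^2$. This holds with $h=O(\log(\Lambda T/\epsilon))$, $K=O(\log(T/\epsilon))$ and $\eta=M^{-2}$.

Each segment uses $O(K)$ queries to $\mathcal L_2$ and $O(Kh)$ calls. By Lemma 2.3, it uses $(1+q+a+m)\,\mathrm{poly}(K,h)$ other gates. Running the $\lceil4T\rceil$ segments with fresh ancillas proves Theorem 3.1. ∎

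### 3.3 Splitters for commuting local Lindbladians

*Proof of Corollary 1.2.* Let $V^{(i)}_t$ dilate $e^{t\mathcal D_i}$ with an environment $E^{(i)}$ of constant size. Since the terms commute, $V_t=V_t^{(N)}\cdots V_t^{(1)}$ dilates $e^{t\mathcal L_1}$. Thus $W_t$ has $O(N)$ gates and $q=O(N)$.

To split $V_{2t}$, first split each factor. By Lemma 2.1, a unitary on $E^{(i)}\otimes E'^{(i)}$ turns $V^{(i)}_{2t}\otimes|0\rangle$ into $V^{(i)}_t\star V^{(i)}_t$. The factors now act in the order $1,1',2,2',\dots,N,N'$. We need the order $1,\dots,N,1',\dots,N'$. This takes one exchange of adjacent factors $i'$ and $j$ for each $i<j$.

The isometries $V^{(j)}_tV^{(i)}_t$ and $V^{(i)}_tV^{(j)}_t$ dilate the same channel. By Lemma 2.1, the exchange is therefore effected by a unitary on $E'^{(i)}\otimes E^{(j)}$. That unitary commutes with every other factor, and it is the identity if the two supports are disjoint. Hence $S_t$ has $O(N^2)$ gates, or $O(N)$ gates when overlaps are bounded. Selecting among the $h+1$ durations adds a factor $O(h)$.

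These gates can be found classically in time $\mathrm{poly}(N,\log(\Lambda T/\epsilon))$. Compute each constant-size channel by scaling and squaring, and obtain a dilation from the square root of its Choi matrix. Obtain each environment unitary as a least-squares solution, using a polar decomposition. The residual is zero for exact dilations. Computing the dilations to accuracy a small multiple of $\eta/N^2$ therefore gives $\eta$-accurate $W$ and $S$. Theorem 3.1 now applies. ∎

## 4 Simulation with a fast-forwarder alone

**Theorem 4.1.** *Let $T\ge1$ and $\epsilon\le1/2$. With any fast-forwarder, $O(T^2/\epsilon)$ calls suffice for simulation and $\widetilde O(T^2/\epsilon)$ calls suffice for estimation.*

*Proof.* Draw a Poisson process of rate $1/s$ on $[0,T]$. At each arrival time $t$ apply $e^{s\mathcal L_2(t)}$, and between arrivals call $W$. The averaged evolution has generator

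$$
\mathcal L_1+\frac{e^{s\mathcal L_2(t)}-\mathcal I}{s}=\mathcal L_1+\mathcal L_2(t)+\mathcal R_s(t),\qquad\|\mathcal R_s(t)\|_\diamond\le16|s|\quad\text{for }|s|\le\tfrac14.
\tag{5}
$$

The kicks can be implemented to any accuracy without calls to $W$, for example by [3]. The arrival times can be rounded to an arbitrarily fine grid.

For simulation, take $s=\epsilon/(32T)$. Duhamel's formula bounds the error by $16sT=\epsilon/2$. Abort if there are more than $2T/s$ arrivals, which has probability at most $e^{-T/(3s)}\le\epsilon/8$. This uses $O(T^2/\epsilon)$ calls.

For estimation, let $Y(s)$ be the expectation of $\mathscr O$ at time $T$ under (5). The function $Y$ is entire, and $Y(0)$ is the desired value. The bound in (5) also holds for complex $s$. The Dyson series in $\mathcal R_s$ then gives $|Y(s)|\le e$ for $|s|\le s_0:=1/(16T)$.

By Cauchy's estimate, $Y$ is within $O(2^{-k})$ of a polynomial of degree less than $k$ on $[0,s_0/2]$. Let $s_1,\dots,s_k$ be the Chebyshev nodes of that interval. They satisfy $s_i=\Omega(s_0/k^2)$ and have Lebesgue constant $O(\log k)$. Interpolation gives

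$$
Y(0)=\sum_iw_iY(s_i)+O(2^{-k}\log k),\qquad\sum_i|w_i|=O(\log k).
$$

Take $k=O(\log(1/\epsilon))$. Each purified Poisson scheme, truncated as above, uses $O(T^2k^2)$ calls. Use amplitude estimation to find each $Y(s_i)$ within $O(\epsilon/\log k)$, with failure probability $1/(3k)$. The total is $\widetilde O(T^2/\epsilon)$ calls. ∎

## 5 Lower bounds without splitters

### 5.1 The hard Lindbladian

Let $M\ge2$ be even, with $\theta:=T/(4M)\le1$. Put $g=M\sin^2\theta$, so that

$$
\frac{T^2}{32M}\le g\le\frac{T^2}{16M}.
\tag{6}
$$

Let $D=2^d$, where $d\ge6g$ is a positive integer. A *random phase state* is a vector $D^{-1/2}\sum_{r=1}^Dz_r|r\rangle$ whose variables $z_r$ are independent and uniform on the unit circle. For each $x\in[D]$, draw independent states of two kinds:

- a *token* $\psi_{x,j,y}$ for each $0\le j\le M$ and each $y\subseteq[j]$ with $|y|\le d$;
- a *receipt* $\phi_{x,j,k}$ for each $0\le j<k\le M$.

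The instance also depends on a string $f\in\{0,1\}^D$.

The system consists of a clock, a serial number $x$, a record $y$, a token register $\mathbb C^D$, a drive qubit and an answer qubit. The clock takes the values $0,\dots,(M+2)D$ and $\bot$. The perturbation is $H_2=X$ on the drive qubit, and $\mathscr O=|1\rangle\langle1|$ on the answer qubit.

Let $\omega$ be the unit vector with entries $\omega_y\propto(\cos\theta)^{M-|y|}(-i\sin\theta)^{|y|}$ for $y\subseteq[M]$, $|y|\le d$. The restriction on $|y|$ removes probability at most $(eg/d)^d\le1/D$. Define the isometry

$$
\Omega=\sum_x|x\rangle\langle x|\otimes|\Omega_x\rangle,\qquad|\Omega_x\rangle=\sum_y\omega_y|y\rangle|\psi_{x,M,y}\rangle .
$$

There are $M+2$ operations, which we call *ticks*.

- **Tick 0** discards every register except the clock and prepares $|\sigma\rangle=D^{-1/2}\sum_x|x,\emptyset,\psi_{x,0,\emptyset},0,0\rangle$ in their place.
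- **Tick $j+1$, for $0\le j<M$,** measures $x$. It then tests whether the record, token and drive qubit lie in the span of the vectors $|y,\psi_{x,j,y},b\rangle$ with $y\subseteq[j]$ and $|y|+b\le d$. If not, it sets the clock to $\bot$. If so, it applies
$$|y,\psi_{x,j,y},b\rangle\mapsto|y^b,\psi_{x,j+1,y^b},0\rangle,\qquad y^0=y,\quad y^1=y\cup\{j+1\}.$$
- **Tick $M+1$** applies the unitary $F=I+\mathbf f\,\Omega\Omega^\dagger\otimes(X-I)_{\rm answer}$, where $\mathbf f=\sum_xf_x|x\rangle\langle x|$.

Let $\Phi$ be the following channel. It measures the clock, and does nothing more if the value is $\bot$ or $(M+2)D$. Otherwise it increments the clock, and performs tick $j$ if the new value is $(j+1)D$. Set

$$
\mathcal L_1=\frac D\theta\,(\Phi-\mathcal I).
$$

**Lemma 5.1.** *Starting from $|0\cdots0\rangle$, the reduced state at time $T$ of the serial number, record, token and answer is within $O(T/\sqrt D)$ in trace norm of*

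$$
\frac1D\sum_x|x,\Omega_x,f_x\rangle\langle x,\Omega_x,f_x|.
$$

*Proof.* The evolution applies $\Phi$ at Poisson times and rotates the drive qubit in between. The waiting times $\theta_0,\dots,\theta_{M+1}$ for the ticks have mean $\theta$ and variance $\theta^2/D$. Since $(M+2)\theta\le T/2$,

$$
\mathbb E\sum_j|\theta_j-\theta|\le\frac{T}{2\sqrt D}.
$$

By Markov's inequality, their sum exceeds $T$ with probability at most $D^{-1/2}$. Replacing every $\theta_j$ by $\theta$ changes the output by at most $2\sum_j|\theta_j-\theta|$ in trace norm.

With equal waiting times, each of the ticks $1,\dots,M$ receives the drive qubit in the state $\cos\theta|0\rangle-i\sin\theta|1\rangle$. These ticks produce $|x,\Omega_x\rangle$ for a uniform $x$, unless the record overflows. Overflow has probability at most $1/D$. The last tick then writes $f_x$. ∎

### 5.2 The fast-forwarder

If $A_0$ and $A_1$ are isometries with the same domain and orthogonal ranges, the reflection $I-(A_0-A_1)(A_0-A_1)^\dagger$ exchanges them. Add a flag qubit on the left and a receipt register on the right.

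The *source reflection* uses $A_0=|0\rangle|0\cdots0\rangle|0\rangle$ and $A_1=|1\rangle|\sigma\rangle|0\rangle$. For $0\le j<k\le M$, the *interval reflection* uses

$$
A_0|x,y,b\rangle=|0\rangle|x,y,\psi_{x,j,y},b\rangle|0\rangle,\qquad
A_1|x,y,b\rangle=|1\rangle|x,y^b,\psi_{x,k,y^b},0\rangle|\phi_{x,j,k}\rangle,
$$

where $y\subseteq[j]$ and $|y|+b\le d$. Let $R$ be the direct sum of the identity, all these reflections, and $F$. It is its own inverse.

One interval reflection implements ticks $j+1,\dots,k$ exactly. To see this, measure $x$ and apply the reflection with a fresh flag and receipt register. The flag becomes 1 exactly when the test of tick $j+1$ passes, and the later tests then pass automatically. The receipt is independent of $y$ and $b$, so tracing it out has no effect.

It follows that any power of $\Phi$ can be implemented with three queries to $R$. One is for tick 0, one for a run of middle ticks, and one for $F$. The channel $e^{t\mathcal L_1}$ is a known mixture of finitely many distinct powers of $\Phi$.

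Deferring all measurements gives an exact fast-forwarder. Each call to it costs three queries to $R$, even with $t$ in superposition. It therefore suffices to prove lower bounds on queries to $R$.

### 5.3 States reachable with few queries

Regard the purified state of an algorithm as a function of all the phase variables $z$, with norm $\|\Psi\|^2=\mathbb E_z\|\Psi(z)\|^2$. The monomials in $z$ with integer exponents are orthonormal. Let $\Pi$ project onto the monomials with no negative exponent.

**Lemma 5.2.** *If $A$ is $\Omega$ or any of the isometries $A_0,A_1$, then $\|(I-\Pi)A^\dagger\Pi\|\le2/\sqrt D$.*

*Proof.* First let $A$ append a single random phase state, so that $A=D^{-1/2}\sum_rz_r|r\rangle$. For a monomial with a negative exponent, multiplication by at most one $z_r$ can make all exponents nonnegative. Distinct monomials have orthogonal images. Hence $\|\Pi A(I-\Pi)\|\le D^{-1/2}$.

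For two appended states, insert $I=\Pi+(I-\Pi)$ between them to get $2D^{-1/2}$. Each $A$ in the statement is a direct sum of such maps composed with isometries independent of $z$, or is itself independent of $z$. ∎

Call a monomial *well formed* if, for each $x$, either it contains no variable with serial number $x$, or its variables with that serial number are exactly the following, each to the first power:

- one variable of a token $\psi_{x,j,y}$;
- one variable of each receipt $\phi_{x,j_{i-1},j_i}$ along a *path* $0=j_0<j_1<\dots<j_s=j$.

In the second case, say that the token is *explained* if $y\subseteq\{j_0+1,\dots,j_{s-1}+1\}$. This means that every element of the record was written right after a stop on the path.

Define the *depth* of $x$ to be $0$ if $x$ is absent, $\min(s,M/2)$ if its token is explained, and $M/2$ otherwise. Call $x$ *deep* if its depth is $M/2$.

Let $P$ project onto well-formed monomials. Let $\Delta=\sum_x|x\rangle\langle x|\otimes\Delta_x$, where $\Delta_x$ projects onto the well-formed monomials in which $x$ is deep. Finally, put

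$$
\Gamma=\Pi\,\Omega^\dagger P,\qquad\zeta^2=\frac{e^{-g/2}}{1-1/D}.
$$

**Lemma 5.3.** $\|\Gamma(I-\Delta)\|\le\zeta$.

*Proof.* Fix the value $x$ of the serial register. The map $\Gamma$ annihilates monomials in which $x$ is absent. It leaves receipt variables unchanged, so different paths of $x$ have orthogonal images. We may therefore fix the path.

A term survives $\Pi\,\Omega^\dagger$ only if it contains a variable of $\psi_{x,M,y}$, where $y$ is the value of the record register. If $x$ is not deep, this $y$ is a subset of the fixed set $\Sigma=\{j_0+1,\dots,j_{s-1}+1\}$, and $|\Sigma|<M/2$. The squared norm on this sector is therefore at most

$$
\sum_{y\subseteq\Sigma}|\omega_y|^2\le\frac{(1-\sin^2\theta)^{M/2}}{1-1/D}\le\zeta^2.\qquad∎
$$

**Lemma 5.4.** *Let $\Psi(f)$ be the final state of an algorithm that makes $Q$ queries to $R$. There is a vector $\widehat\Psi(f)$ in the range of $P$, of norm at most 1, with the following properties.*

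1. *$\|\Psi(f)-\widehat\Psi(f)\|=O(Q^{3/2}D^{-1/2}+Q\zeta)$. The term $Q\zeta$ is absent when $f=0$.*
2. *If $Q<M/2$, no serial number is deep in any monomial of $\widehat\Psi(f)$.*
3. *$\widehat\Psi(f)$ is a polynomial in $f$ of degree at most $2Q/M$.*

*Proof.* We replace each block of $R$ by a contraction that preserves the range of $P$.

*Interval reflections.* Use $I-(A_0-A_1)\Pi(A_0-A_1)^\dagger$. By Lemma 5.2, the error on well-formed states is $O(D^{-1/2})$.

The map $\Pi A_0^\dagger$ acts only by removing a variable of a token $\psi_{x,j,y}$ that is present. The map $\Pi A_1^\dagger$ acts only by removing variables of both $\psi_{x,k,y^b}$ and $\phi_{x,j,k}$. In that case $(j,k)$ must be the last edge of the path.

Thus the replacement either keeps the token and its path, or moves between the two configurations

$$
\big(\psi_{x,j,y},\ \text{a path ending at }j\big)\longleftrightarrow\big(\psi_{x,k,y^b},\ \text{that path followed by }k\big).
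$$

One of these is explained exactly when the other is. So the depth of $x$ changes by at most one.

*The source reflection.* Insert $\Pi$ in the same way, and then apply $P$. Before $P$ is applied, each term keeps, removes or creates a token $\psi_{x,0,\emptyset}$, or removes one and creates another.

The result is well formed unless a token is created at a serial number already in use. At most $Q$ serial numbers are in use, and $\sigma$ has weight $1/D$ on each. Distinct monomials have orthogonal images under creation, so the total error is $O(\sqrt{Q/D})$. No depth changes.

*The readout.* Removing a token at level $M$ and appending another with the same serial number at level $M$ preserves well-formedness. Hence $\Omega\Gamma=\Gamma^\dagger\Gamma$. Lemmas 5.2 and 5.3 then give

$$
\|\Omega\Omega^\dagger P-\Delta\Gamma^\dagger\Gamma\Delta\|\le2D^{-1/2}+2\zeta .
$$

Replace $F$ by $I+\mathbf f\,\Delta\Gamma^\dagger\Gamma\Delta\otimes(X-I)$. This is a contraction, because $0\le\mathbf f\,\Delta\Gamma^\dagger\Gamma\Delta\le I$. It changes no depth, and it involves $f_x$ only when $x$ is deep. When $f=0$ it equals $F$.

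Let $\widehat\Psi(f)$ be the output of the algorithm with these replacements. Its initial state is independent of $z$, and is therefore well formed. Summing the errors over the queries proves property 1.

Now expand $\widehat\Psi(f)$ as a sum over sequences of monomials, one after each query. Along any sequence, a query changes the depth of at most one serial number, and by at most one. At most $2Q/M$ serial numbers can therefore ever become deep. This proves property 2. Since $f_x^2=f_x$, it also proves property 3. ∎

### 5.4 The two lower bounds

**Theorem 5.5.** *Let $T\ge1$ and let $\epsilon$ be below a sufficiently small absolute constant. For suitable $M$ and $D$:*

1. *preparing $\rho(T)$ within $\epsilon$ in trace norm requires $\Omega(T^2/\epsilon)$ queries to $R$;*
2. *if $T\ge C\log(1/\epsilon)$, estimation requires $\Omega\big(T^2/(\epsilon\log(T/\epsilon))\big)$ queries to $R$.*

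*Proof.* We may assume $Q\le T^2/\epsilon$. In both parts, $g=O(\log(T/\epsilon))$. Take $d$ to be a sufficiently large constant multiple of $\log(T/\epsilon)$. Then $d\ge6g$, and every error term above that contains $D^{-1/2}$ is at most $\epsilon/100$.

For part 1, take $f=0$ and $M=2\lfloor T^2/(256\epsilon)\rfloor$. By (6), $4\epsilon\le g\le16\epsilon$. Apply the test $\Omega\Omega^\dagger$ to the output of a correct algorithm. By Lemma 5.1, it passes with probability at least $1-\epsilon$ for every $z$.

Suppose that $Q<M/2$. Then $\Delta\widehat\Psi=0$ by Lemma 5.4. By Lemmas 5.2–5.4, the probability of passing, averaged over $z$, is

$$
\|\Omega^\dagger\Psi\|^2\le\big(\zeta+2D^{-1/2}+\|\Psi-\widehat\Psi\|\big)^2\le e^{-2\epsilon}+\epsilon/2<1-\epsilon .
$$

This is a contradiction, so $Q\ge M/2$.

For part 2, take $M=2\lfloor T^2/(768\ln(T/\epsilon))\rfloor$. The assumption on $T$ ensures $M\ge2$ and $\theta\le1$. By (6), $g$ lies between $12\ln(T/\epsilon)$ and $48\ln(T/\epsilon)$. Hence $\zeta\le\sqrt2(\epsilon/T)^3$ and $Q\zeta=O(\epsilon^2)$.

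Say that the algorithm accepts if its estimate exceeds $1/2$. By Lemma 5.4, its acceptance probability, averaged over $z$, is within $0.01$ of a polynomial in $f$ of degree at most $4Q/M$. That polynomial takes values in $[0,1]$ on $\{0,1\}^D$.

Average it over independent bits $f_x$ of mean $u$. The result is a polynomial $p(u)$ of degree at most $4Q/M$, with $0\le p\le1$ on $[0,1]$.

By Chebyshev's inequality, $D^{-1}\sum_xf_x$ is within $\epsilon$ of $u$ with probability at least $0.99$. Lemma 5.1 and correctness of the algorithm therefore give

$$
p(\tfrac12+4\epsilon)\ge0.65,\qquad p(\tfrac12-4\epsilon)\le0.35 .
$$

Bernstein's inequality states that $|p'(u)|\le\deg p/\sqrt{u(1-u)}$. It follows that $\deg p=\Omega(1/\epsilon)$, and so $Q=\Omega(M/\epsilon)$. ∎

## 6 Proof of Main Theorem

The simulation bounds in part 1 are Theorem 3.1. That circuit is unitary, so it prepares a purification of the simulated state. Running it with error $\epsilon/2$ inside amplitude estimation gives the estimation bound.

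The upper bounds in parts 2 and 3 are Theorem 4.1.

For the lower bounds, use the Lindbladian of Section 5.1 and the fast-forwarder of Section 5.2. The perturbation, initial state and observable do not depend on $z$ or $f$, so access to them can be given for free. Each call costs three queries to $R$. A simulation applied to $|0\cdots0\rangle$ prepares $\rho(T)$ within $\epsilon$ in trace norm. Both lower bounds therefore follow from Theorem 5.5.

Finally, the system has $O(d\log M)=O(\log^2(T/\epsilon))$ qubits, and $\|\mathcal L_1\|_\diamond\le2D/\theta=\mathrm{poly}(T/\epsilon)$, as claimed. ∎
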